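# Nested Channel Codes for Regression Data: The Limits of Unequal Protection on the Binary Symmetric Channel, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—The bits of a stored data point differ greatly in their influence on a prediction. Mazooji, Sala, Van den Broeck and Dolecek exploit this with repetition codes. We ask how far arbitrary codes can go on a binary symmetric channel with crossover probability $\epsilon$, as the codeword length grows. For any fixed number of classes of uniform bits, a scalar recursion determines the achievable error exponents up to a universal constant factor, with no loss in the rates. We then consider $K$ independent uniform features that must serve every linear model with bounded weights. We determine, up to a universal constant factor, the gap between capacity and $K$ times the best loss exponent. For large $K$, quantization followed by a single optimal code has a gap that is larger by a factor of order $\ln(1/\epsilon)$. That scheme is strictly suboptimal whenever $K\ge 1/(2\sqrt{\epsilon(1-\epsilon)})$.**

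***Index Terms*—Channel Coding, Linear Regression, Unequal Error Protection, Error Exponents.**

## I. Introduction

When a linear model reads its features from a noisy memory, an error in a leading digit does far more harm than an error in a trailing one. Mazooji et al. [1] call the resulting change in the prediction the *influence* of a bit. Their model $M_2$ spends a budget of $N$ stored bits on repetition, so as to minimize the influence-weighted sum of the bit error probabilities. They leave open the use of stronger codes, and of one code for several models.

Stronger codes raise the baseline as well. One can quantize the data point and protect all its digits equally with a single good code. The loss then decays exponentially in $N$, which repetition cannot match. Does influence still matter once such codes are allowed, and if so, by how much?

We give three answers for the binary symmetric channel (BSC) with crossover probability $\epsilon\in(0,1/2)$ and capacity $C$. Throughout, $N\to\infty$ with the other parameters fixed, and the lower bounds assume uniformly distributed data.

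- **Arbitrary influences.** Theorem 1 gives a test that every achievable list of rates and error exponents must pass. Any list that passes is achievable at the same rates after its exponents are divided by 1024. The constant depends neither on $\epsilon$ nor on the number of classes.
- **Regression.** Suppose that $K$ features must serve all linear models with bounded weights, and write the least expected loss as $e^{-N\Pi/K}$. Theorem 2 determines $C-\Pi$ within a universal factor for all $\epsilon$ and $K$. For small $\epsilon$ and $K\to\infty$, this gap has order $\sqrt{\epsilon/K}$. Uniform protection has a gap of order $\sqrt{\epsilon/K}\,\ln(1/\epsilon)$.
- **Moderate noise.** Theorem 3 shows that uniform protection is strictly suboptimal whenever $K\ge1/(2\sqrt{\epsilon(1-\epsilon)})$. This includes the values $K=13$ and $0.05\le\epsilon\le0.4$ used in [1].

### A. Related work

The approach of [1] was extended to classifiers in [2], again with repetition codes.

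The closest work on our regression problem is Merhav's study of parameter modulation [3]. Its achievable exponent comes from quantization followed by one channel code. For fixed $\epsilon$, its bounds leave $C-\Pi$ between order $1/K$ and order $1/\sqrt K$. For the band-limited Gaussian channel, Weinberger and Merhav [4] suggested that unequal protection might improve on that scheme, but did not establish a gain. Chung et al. [5] showed that superposition beats random block coding on a very noisy BSC at a prescribed quantization rate. Our comparison is with the best rate and the best single code.

Error exponents for classes of bits were studied by Borade et al. [6] at capacity, and by Nakiboğlu et al. [7] with feedback. Bassalygo et al. [8] bounded codes with two classes in terms of Hamming distances. We know of no earlier bounds without feedback that match within a constant for all rates, all $\epsilon$ and any number of classes.

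Our codes are superposition codes in the sense of Cover [9] and Bergmans [10]. Exponents for their two-level version appear in [11], [12]. Our use of concentration follows the idea of the blowing-up lemma [13]. The lower bound combines Mrs. Gerber's lemma [14] and information-spectrum arguments [15] with extra noise that is adapted to the code.

Section II fixes notation. Section III treats arbitrary influences, and Section IV treats regression. Section V lists what remains open, and Section VI concludes.

## II. Preliminaries

Logarithms are natural. We write $h$ for binary entropy, $D(p\|\epsilon)$ for binary divergence, and $d$ for Hamming distance. Put $\sigma=1-2\epsilon$ and
$$\phi(z)=\ln2-h\Big(\frac{1-z}2\Big)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}.$$
Then $\phi'=\operatorname{artanh}$, the function $\phi(\sqrt{\cdot})$ is convex, and $C=\phi(\sigma)\in[\sigma^2/2,\sigma^2]$. Mrs. Gerber's lemma [14] states that for $t\in[0,1]$, the map $u\mapsto\phi(t\,\phi^{-1}(u))$ is concave on $[0,\ln 2]$.

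We measure protection by a fraction of extra bit flips. For $x\ge0$, let
$$B(x)=(\epsilon+x)\ln(1+x/\epsilon)-x .$$
The *margin* of an exponent $E$ is $\Delta(E)=B^{-1}(E)$. The derivative $B'(x)=\ln(1+x/\epsilon)$ is increasing and concave, and it vanishes at zero. Hence $B$ is convex and $B(\sqrt\cdot)$ is concave, so
$$t\,\Delta(E)\le\Delta(tE)\le\sqrt t\,\Delta(E)\qquad(0\le t\le1).\tag{1}$$
We also use the standard inequality
$$B(x)\ge \frac{x^2}{2(\epsilon+x/3)}.\tag{2}$$
Part (a) of the next lemma is the martingale form of Bennett's inequality [16].

**Lemma 1** *(a) Let $Z_1,\dots,Z_N$ be independent Bernoulli$(\epsilon)$ variables. Suppose that $f$ changes by at most one when one argument changes. Then $\Pr\{f(Z)-\mathbb Ef(Z)\ge Nx\}\le e^{-NB(x)}$ for $x\geq 0$.*

*(b) If $0\le\eta\le1$ and $\epsilon-\epsilon\eta\le\pi\le\epsilon+(1-\epsilon)\eta$, then $D(\pi\|\epsilon)\le2B(\eta)$.*

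*Proof:* (a) Each increment of the Doob martingale is $Z_i-\epsilon$ times a predictable number in $[-1,1]$. It is bounded by one and has conditional variance at most $\epsilon$. Its conditional moment generating function at $\lambda\ge0$ is therefore at most $\exp(\epsilon(e^\lambda-1-\lambda))$. Apply the Chernoff bound with $\lambda=\ln(1+x/\epsilon)$.

(b) Since $2(1-\epsilon)(\epsilon+1/3)\le1$, inequality (2) gives $B(\eta)\ge(1-\epsilon)\eta^2$. If $\pi=\epsilon+x$ with $x\ge0$, then $\ln(1-u)\le-u$ gives
$$D(\pi\|\epsilon)\le B(x)+\frac{x^2}{1-\epsilon}\le2B(\eta).$$
If $\pi<\epsilon$, then $D(\pi\|\epsilon)\le(\pi-\epsilon)^2/(\epsilon(1-\epsilon))\le\eta^2\le2B(\eta)$. ■

We write $o_P(1)$ for a term that tends to zero in probability.

**Lemma 2** *Let $Y\in\{\pm1\}^N$ be adapted to a filtration $(\mathcal F_i)$, and let $U$ be discrete and $\mathcal F_0$-measurable. Put $\mu_i=\mathbb E[Y_i\mid\mathcal F_{i-1}]$. Then*
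$$-\frac1N\ln P(Y\mid U)\ge\ln2-\frac1N\sum_i\phi(\mu_i)-o_P(1).$$
*If $\mathcal F_i$ is generated by $U,Y_1,\dots,Y_i$, the two sides agree up to $o_P(1)$.*

*Proof:* The variable $-\ln P(Y_i\mid\mathcal F_{i-1})$ has conditional mean $\ln2-\phi(\mu_i)$ and bounded conditional variance. Chebyshev's inequality for martingales gives the second claim. For the first, note also that $P(Y\mid U)/\prod_iP(Y_i\mid\mathcal F_{i-1})$ has mean at most one, and apply Markov's inequality. ■

## III. Codes for Bits of Unequal Influence

A code stores $J$ messages $X_1,\dots,X_J$ in $N$ bits, where $X_j$ takes $m_j$ values. A *profile* is a list of rates $R_j$ and exponents $E_1\ge\dots\ge E_J>0$. It is *achievable* if there are codes with $\ln m_j\ge NR_j-o(N)$ that decode $X_j$ incorrectly with probability at most $e^{-NE_j+o(N)}$, whatever the messages.

Think of $X_j$ as the class of bits with influence $e^{NE_j}$. Achievability then says that the objective of model $M_2$ in [1] can be kept at $e^{o(N)}$.

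Let $A_1\ge\dots\ge A_J\ge A_{J+1}=0$. Start from $q_J=\epsilon$, and for $j=J,\dots,1$ set
$$p_j=q_j+A_j-A_{j+1},\qquad h(q_{j-1})=h(p_j)+R_j.\tag{3}$$
We say that $(A_j)$ *fits* the rates if (3) has a solution with every $p_j$ and $q_j$ in $[0,1/2]$. By compactness, fitting is preserved under limits of the $A_j$ and $R_j$.

The recursion describes a growing Hamming ball. Protection adds to its radius, and data adds to the logarithm of its volume.

**Theorem 1** *Consider any profile with positive rates, and let $\Delta_j=\Delta(E_j)$. If $(8\Delta_j)$ fits the rates, then the profile is achievable. If the profile is achievable, then $(\Delta_j/4)$ fits the rates.*

The proof occupies the rest of this section. We first check that less protection is easier to fit.

**Lemma 3** *If $(A_j)$ fits, then so does every nonincreasing sequence with $0\le A_j'\le A_j$.*

*Proof:* We show by downward induction that $q_j'-A'_{j+1}\le q_j-A_{j+1}$. This holds for $j=J$. If it holds for $j$, then $p_j'\le p_j-(A_j-A_j')\le p_j$, so $q'_{j-1}$ exists. Concavity of $h$ gives $q'_{j-1}-p'_j\le q_{j-1}-p_j$, which completes the step. ■

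By (1), $8\Delta(E/1024)\le\Delta(E)/4$. Theorem 1 and Lemma 3 therefore yield the factor 1024 stated in the introduction.

### A. Nested codes

**Lemma 4** *Let $1/2\ge q_0\ge\dots\ge q_J=\epsilon$ and $\delta_1\ge\dots\ge\delta_J>0$. Suppose that for each $j$, either $R_j=0$, or*
$$q_j+2\delta_j\le1/2\quad\text{and}\quad 0<R_j\le h(q_{j-1})-h(q_j+2\delta_j).$$
*Then the profile with rates $R_j$ and exponents $B(\delta_j)$ is achievable.*

*Proof:* Fix $\gamma>0$ smaller than every positive rate, and let $m_j=\lceil e^{N(R_j-\gamma)}\rceil$. Choose $\beta_j\in[0,1/2]$ with $1-2q_{j-1}=(1-2\beta_j)(1-2q_j)$.

*The code.* We grow a random tree of words from a fixed root. A word at depth $j-1$ has $m_j$ children, each obtained by passing it independently through a BSC$(\beta_j)$. The messages select a path $u_0,\dots,u_J$, and the leaf $u_J$ is stored. On reading $y$, the decoder starts at the root and repeatedly moves to the child nearest to $y$. Define
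$$f_j(y)=\min_{u'}d(y,u')-d(y,u_j),$$
where $u'$ runs over the other children of $u_{j-1}$. The first $j$ messages are decoded correctly if $f_1,\dots,f_j>0$. Levels with $R_j=0$ have one child, and we ignore them.

*Typical margins.* Fix a path and average over the tree and the channel. Given $u_j$, the word $y$ is distributed as the output of a BSC$(q_j)$ with input $u_j$. Hence for any $\eta>0$, with probability tending to one,
$$d(y,u_j)\le N(q_j+\eta)\quad\text{and}\quad P(y\mid u_{j-1})\le e^{-N(h(q_{j-1})-\eta)}.$$

Given $u_{j-1}$, the other children are independent of $y$. For small $\eta$, a ball of radius $N(q_j+2\delta_j+\eta)$ contains at most $e^{Nh(q_j+2\delta_j+\eta)}$ words. The probability that $y$ satisfies the second inequality and lies in such a ball around another child is thus at most
$$m_j\exp\big(N[h(q_j+2\delta_j+\eta)-h(q_{j-1})+\eta]\big).$$
This tends to zero if $\eta$ is small enough. So $f_j\ge2N\delta_j$ for all $j$ with probability tending to one.

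*Pruning.* Call a leaf *good* if, given the tree, the last event has probability at least $1/2$ when that leaf is stored. For large $N$, some tree has a fraction of bad leaves below $2^{-J}$. Fix such a tree.

Call an inner node good if at least half of its children are good. Below a bad node of height $k$, at least a fraction $2^{-k}$ of the leaves are bad. The root is therefore good. Starting there, keep $\lceil m_j/2\rceil$ good children of each kept node at depth $j-1$. Removing the other nodes can only increase $f_j$.

*Concentration.* Store any kept leaf. One flip changes $f_j/2$ by at most one. Since $f_j/2\ge N\delta_j$ with probability at least $1/2$, Lemma 1(a) implies $\mathbb Ef_j/2\ge N(\delta_j-o(1))$. Applying the same lemma to $-f_j/2$ gives
$$\Pr\{f_j\le0\}\le e^{-NB(\delta_j)+o(N)},$$
uniformly over the kept leaves. Errors at earlier levels obey the same bound, because the $\delta_j$ are nonincreasing. Finally, let $\gamma$ tend to zero slowly with $N$. ■

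Protecting class $j$ thus costs at most $2\delta_jh'(q_j)$ in rate. The slope is taken at $q_j$, which can be far larger than $\epsilon$. In this sense, storing less influential bits makes the more influential ones cheaper to protect.

**Example 1** *Let $\epsilon=10^{-6}$. Suppose that about half of the data needs exponent $B(10^{-4})$, while any positive exponent suffices for the rest. By the sphere-packing bound, a single code with that exponent loses at least about $1.0\times10^{-3}$ nats per stored bit relative to capacity. Lemma 4 with $q_0=1/2$, $q_1=0.11$ and $\delta_2\to0$ loses at most $4.2\times10^{-4}$.*

### B. A lower bound for all codes

We prove a stronger statement than Theorem 1 requires, for use in Section IV.

**Lemma 5** *Fix a profile with positive rates. Suppose that for infinitely many $N$ there is a code, with a possibly randomized encoder, for independent uniform messages with $\ln m_j\ge NR_j-o(N)$. Suppose that for each $j$ the decoder outputs a list of size $e^{o(N)}$ that misses $X_j$ with average probability at most $e^{-NE_j+o(N)}$. Then $(\Delta(E_j)/4)$ fits the rates.*

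*Proof:* It suffices to show that $A_j=\kappa\Delta(E_j)$ fits for every $\kappa\in(0,1/4)$. Use the alphabet $\{\pm1\}$. Let $c$ be the stored word, and put $U_j=(X_1,\dots,X_j)$.

Starting from the channel output $Y^J$, we construct words $Y^{J-1},\dots,Y^0$ by adding noise. We prove by downward induction that (3) can be solved down to $q_j$, and that
$$-\frac1N\ln P(Y^j\mid U_j)\ge h(q_j)-o_P(1).\tag{4}$$
For $j=J$, this is Lemma 2 with $c$ included in $\mathcal F_0$. Assume that it holds from $J$ down to some $j\ge1$.

*Step 1: add noise where the word is predictable.* Put $r_j=1-2q_j$ and
$$\mu_i^j=\mathbb E[Y_i^j\mid U_j,Y^j_1,\dots,Y^j_{i-1}].$$
By (4) and the equality case of Lemma 2,
$$\frac1N\sum_i\phi(\mu^j_i)\le\phi(r_j)+o_P(1).\tag{5}$$
Convexity of $\phi(\sqrt\cdot)$ then gives
$$\Big(\frac1N\sum_i(\mu_i^j)^2\Big)^{1/2}\le r_j+o_P(1).\tag{6}$$

Let $\lambda_j=\min\{1,2(A_j-A_{j+1})/r_j\}$, with $\lambda_j=1$ if $r_j=0$. We obtain $Y^{j-1}$ from $Y^j$ using fresh randomness. If $Y_i^j$ equals the sign of $\mu_i^j$, flip it with probability $\lambda_j|\mu^j_i|/(1+|\mu_i^j|)$. Otherwise leave it unchanged.

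Given $U_j$ and the first $i-1$ symbols of both words, $Y_i^{j-1}$ has mean $(1-\lambda_j)\mu_i^j$. By (5) and Mrs. Gerber's lemma,
$$\frac1N\sum_i\phi\big((1-\lambda_j)\mu_i^j\big)\le\phi\big((1-\lambda_j)r_j\big)+o_P(1).$$
With $p_j$ as in (3), we have $(1-\lambda_j)r_j=(1-2p_j)^+$. Lemma 2 now gives
$$-\frac1N\ln P(Y^{j-1}\mid U_j)\ge h(\min\{p_j,1/2\})-o_P(1).\tag{7}$$

*Step 2: class $j$ survives the added noise.* Let $\mathcal G_i$ be generated by the messages, $c$, and the first $i$ symbols of $Y^J,\dots,Y^{j-1}$. Put
$$\pi_i=\Pr\{Y_i^{j-1}\ne c_i\mid\mathcal G_{i-1}\},\qquad \eta_i=\min\Big\{1,\sum_{l\ge j}\lambda_l|\mu_i^l|\Big\}.$$
The construction is causal, so $Y_i^J\ne c_i$ has probability $\epsilon$ given $\mathcal G_{i-1}$. Given also $Y_i^J$, the later stages change this symbol with probability at most $\eta_i$. Hence $\pi_i$ and $\eta_i$ satisfy the hypothesis of Lemma 1(b).

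By (6) and Minkowski's inequality,
$$\Big(\frac1N\sum_i\eta_i^2\Big)^{1/2}\le\sum_{l\ge j}\lambda_lr_l+o_P(1)\le2A_j+o_P(1).$$
Concavity of $B(\sqrt\cdot)$ and convexity of $B$ give
$$\frac1N\sum_iD(\pi_i\|\epsilon)\le2B(2A_j)+o_P(1)\le B(4A_j)+o_P(1).$$

Let $W$ be the transition law of the BSC$(\epsilon)$, and define
$$\Lambda=\sum_i\ln\frac{P(Y_i^{j-1}\mid\mathcal G_{i-1})}{W(Y_i^{j-1}\mid c_i)}.$$
The terms have conditional means $D(\pi_i\|\epsilon)$ and bounded conditional variances. Thus $\Lambda/N\le B(4A_j)+o_P(1)$.

Run the decoder on $Y^{j-1}$, and let $\mathcal E$ be the event that its list misses $X_j$. Weighting by $e^{-\Lambda}$ replaces each conditional law of $Y_i^{j-1}$ by $W(\cdot\mid c_i)$, restricted to the support of that law. So $\mathbb E[e^{-\Lambda}\mathbf 1_{\mathcal E}]$ is at most the miss probability on the true channel. Since $\kappa<1/4$, we can choose $t$ with $B(4A_j)<t<E_j$. Then
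$$\Pr(\mathcal E)\le\Pr\{\Lambda>Nt\}+e^{Nt-NE_j+o(N)}\to0.$$

*Step 3: remove class $j$ from the conditioning.* For any $\gamma>0$, the list members with posterior probability below $e^{-\gamma N}$ have total posterior probability at most $e^{-\gamma N+o(N)}$. Step 2 therefore implies $\frac1N\ln P(X_j\mid Y^{j-1},U_{j-1})=o_P(1)$. Bayes' rule reads
$$P(Y^{j-1}\mid U_{j-1})=\frac{P(Y^{j-1}\mid U_j)}{m_j\,P(X_j\mid Y^{j-1},U_{j-1})}.$$
Together with (7), it gives
$$-\frac1N\ln P(Y^{j-1}\mid U_{j-1})\ge h(\min\{p_j,1/2\})+R_j-o_P(1).$$
By the equality case of Lemma 2, the left side is at most $\ln2+o_P(1)$. As $R_j>0$, we conclude that $p_j<1/2$ and $h(p_j)+R_j\le\ln2$. So $q_{j-1}$ exists, and (4) holds for $j-1$. ■

*Proof of Theorem 1:* The second claim follows from Lemma 5. For the first, round each $\Delta_j$ up to an integer power of two, $\delta_j<2\Delta_j$. Let $A'_j$ be twice the sum of the distinct values among $\delta_j,\dots,\delta_J$. Then $A_j'\le4\delta_j\le8\Delta_j$, so $(A'_j)$ fits by Lemma 3.

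Group the classes that have the same $\delta_j$. The increment $A'_j-A'_{j+1}$ equals $2\delta_j$ at the last class of each group, and it is zero elsewhere. If we merge each group into one message, (3) becomes the hypothesis of Lemma 4. That lemma gives exponents $B(\delta_j)\ge E_j$. ■

## IV. Codes for Regression Data

Let $\mathbf x$ be uniform on $[0,1)^K$. A code stores $\mathbf x$ in $N$ bits, and the decoder returns an estimate $\mathbf x'$. Call positive numbers $\alpha_1,\dots,\alpha_K$ *attainable* if there are codes with
$$\mathbb E|x_i-x_i'|\le e^{-N\alpha_i+o(N)}\quad\text{for all }i.$$
Equivalently, one code keeps the expected loss $\mathbb E|\mathbf a^{\mathsf T}\mathbf x-\mathbf a^{\mathsf T}\mathbf x'|$ of [1] at $e^{o(N)}$ for every model with $|a_i|\le e^{N\alpha_i}$.

The next lemma transfers Section III to such weights. Choose thresholds $\max_i\alpha_i=t_0>t_1>\dots>t_J\ge0$, as finely spaced as desired, and put
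$$R_j=\sum_i\big[(\alpha_i-t_j)^+-(\alpha_i-t_{j-1})^+\big].$$

**Lemma 6** *(a) If $t_J=0$ and the profile $(R_j,t_{j-1})$ is achievable, then $(\alpha_i)$ is attainable.*

*(b) If $t_J>0$ and $(\alpha_i)$ is attainable along an infinite sequence of lengths, then $(\Delta(t_j)/4)$ fits the rates $R_j$.*

*Proof:* Let $k_{ij}=\lfloor N(\alpha_i-t_j)^+/\ln2\rfloor$. Let $X_j$ consist of binary digits $k_{i,j-1}+1,\dots,k_{ij}$ of every $x_i$. These messages are independent and uniform, with rates $R_j$.

(a) Replace $N$ by a suitable $N-o(N)$ in $k_{ij}$, so that the code has room for these messages. The first incorrect class is $j$ with probability at most $e^{-Nt_{j-1}+o(N)}$. In that case the error in $x_i$ is at most $e^{-N(\alpha_i-t_{j-1})+o(N)}$. If all classes are correct, the error is at most $e^{-N\alpha_i+o(N)}$.

(b) By Markov's inequality, $|x_i-x_i'|\le2^{-k_{ij}}$ for all $i$ with $\alpha_i>t_j$, except with probability at most $e^{-Nt_j+o(N)}$. Outside that event, $\mathbf x'$ confines $X_j$ to at most $3^K$ values. Apply Lemma 5, treating the remaining digits as randomness of the encoder. ■

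### A. The gap to capacity

We now consider models with bounded weights. Let
$$L_N=\inf_{\text{codes}}\ \max_{\mathbf a\in[-1,1]^K}\mathbb E|\mathbf a^{\mathsf T}\mathbf x-\mathbf a^{\mathsf T}\mathbf x'|.$$
Let $\underline\Pi_K$ and $\overline\Pi_K$ be the lower and upper limits of $-\frac KN\ln L_N$. These *precision rates* count the nats of useful precision per stored bit.

By *uniform protection* we mean quantizing each feature to $e^{NR/K}$ levels and assigning the cells at random to the words of one channel code. A decoding error then causes a loss of constant order. The precision rate is therefore $\min\{R,KE\}$, where $E$ is the error exponent of the code. This is the form of the achievable bound in [3].

The sphere-packing bound [17, Theorem 10.3] states that a code of rate $\ln2-h(v)$, with $\epsilon<v<1/2$, has $E\le D(v\|\epsilon)$. Uniform protection thus has precision rate at most $S_K$, where $S_K$ and $v\in(\epsilon,1/2)$ are defined by
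$$S_K=\ln2-h(v)=K\,D(v\|\epsilon).\tag{8}$$
Random coding attains $S_K$ when this rate is above the critical rate, as it is for all large $K$.

**Theorem 2** *For every $\epsilon\in(0,1/2)$ and $K\ge1$, with $\Delta_*=\Delta(C/K)$,*
$$\frac{\sigma\Delta_*}{16}\le C-\overline\Pi_K\le C-\underline\Pi_K\le18\,\sigma\Delta_*.$$

*Proof:* We begin with the upper bound. For $0<b\le1/2$, convexity of $\operatorname{artanh}$ on $[0,1)$ gives
$$h'(\epsilon+\sigma b)=2\operatorname{artanh}\big(\sigma(1-2b)\big)\le\sigma h'(b).\tag{9}$$
Integrating over $b$, we obtain
$$h(\epsilon+\sigma b)-h(\epsilon)\le\sigma^2h(b)\le2C\,h(b).\tag{10}$$

Take $q_0=1/2$, $q_J=\epsilon$, and $q_j=\epsilon+\sigma100^{-j}$ for $0<j<J$. Take $\delta_j=w_j\Delta_*$, where $w_1=1$ and $w_{j+1}=3.4\,j\,10^{-j}$. Set $R_j=h(q_{j-1})-h(q_j+2\delta_j)$ if $q_j+2\delta_j<q_{j-1}$, and $R_j=0$ otherwise.

From $h(b)\le b\ln(e/b)$ we get $2h(100^{-j})\le w_{j+1}^2$. By (10) and (1), for every $j$,
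$$R_j+\dots+R_J\le h(q_{j-1})-h(\epsilon)\le w_j^2C\le K\,B(\delta_j).$$
Apply Lemma 4 and discard the classes of rate zero. Lemma 6(a), with $t_{j-1}=(R_j+\dots+R_J)/K$ and all $\alpha_i=t_0$, then gives $\underline\Pi_K\ge\sum_jR_j$.

In both cases of the definition of $R_j$, concavity gives $R_j\ge h(q_{j-1})-h(q_j)-2\delta_jh'(q_j)$. Summing and using (9),
$$C-\underline\Pi_K\le2\sigma\Delta_*\ln(100)\sum_{j\ge1}jw_j+2w_J\Delta_*h'(\epsilon).$$
The last term vanishes as $J\to\infty$. The sum equals $1+3.4\cdot0.2/0.9^3<1.94$, and $2\cdot1.94\ln100<18$.

For the lower bound, (2) gives $B(2\sigma)\ge3\sigma^2\ge C$, so $\Delta_*\le2\sigma$. If $\overline\Pi_K<C/2$, the gap exceeds $\sigma^2/4\ge\sigma\Delta_*/8$, and we are done.

Otherwise, take any finite $R$ with $C/2\le R\le\overline\Pi_K$. Apply Lemma 6(b) with $\alpha_i=R/K$, $J=2$, $t_1=R/(2K)$ and $t_2\to0$. We obtain $q_1\le p_1\le1/2$ with
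$$h(q_1)=h(\epsilon)+\frac R2,\qquad p_1=q_1+\frac14\Delta\Big(\frac R{2K}\Big),\qquad\phi(1-2p_1)\ge\frac R2.$$
By (1), $p_1-q_1\ge\Delta_*/16$. Since $\phi(z)\le\frac12\operatorname{artanh}^2z$, we also have $h'(p_1)\ge2\sqrt R\ge\sigma$. Therefore
$$C-R\ge h(p_1)-h(q_1)\ge(p_1-q_1)h'(p_1)\ge\frac{\sigma\Delta_*}{16}.\qquad■$$

**Corollary 1** *Let $\Pi_K$ denote either precision rate. Up to universal constant factors, the ratio $(C-S_K)/(C-\Pi_K)$ is asymptotically*

- *$\ln(1/\epsilon)$, when $\epsilon$ is fixed and $K\to\infty$;*
- *$\ln\ln(1/\epsilon)$, when $K$ is fixed and $\epsilon\to0$.*

*Proof:* We have $C-S_K=h(v)-h(\epsilon)$. In the first limit, Taylor expansion gives $\Delta_*\sim\sqrt{2\epsilon C/K}$ and $v-\epsilon\sim\sqrt{1-\epsilon}\,\Delta_*$. Moreover, $h'(\epsilon)/\sigma$ is within universal factors of $\ln(1/\epsilon)$. In the second limit, $v\sim\Delta_*\sim\ln2/(K\ln(1/\epsilon))$, so $h(v)-h(\epsilon)\sim\Delta_*\ln\ln(1/\epsilon)$. Now apply Theorem 2. ■

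### B. A strict gain at moderate noise

Because of its constants, Theorem 2 exhibits a gain only when $\epsilon$ is very small. A closer analysis of two classes covers the other noise levels.

**Theorem 3** *If $K\ge1/(2\sqrt{\epsilon(1-\epsilon)})$, then $\underline\Pi_K>S_K$.*

*Proof:* For $v\in(\epsilon,1/2)$, put $s=1-2v$ and $\theta=\operatorname{artanh}s$. Define $\rho>0$ by $(1+\rho)\theta=\operatorname{artanh}\sigma$.

*Step 1: an inequality.* We claim that if $\rho\le1$, then
$$\frac{D(v\|\epsilon)}{\phi(s)}>\frac{\rho^2(1-s^2)}{1+\rho s^2}.\tag{11}$$
The addition formula for $\tanh$ and the bound $\tanh(\rho u)\ge\rho\tanh u$ give
$$
\begin{aligned}
D(v\|\epsilon)&=\int_0^{\rho\theta}\big(\tanh(\theta+u)-s\big)\,du\\
&=\rho\int_0^\theta\frac{(1-s^2)\tanh(\rho u)}{1+s\tanh(\rho u)}\,du
\ \ge\ \frac{\rho^2(1-s^2)}{1+\rho s^2}\int_0^\theta\tanh u\,du.
\end{aligned}
$$
By strict concavity, the last integral exceeds $s\theta/2$. It therefore exceeds $\phi(s)=s\theta-\int_0^\theta\tanh u\,du$, which proves (11).

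At $\rho=1$, the right side of (11) equals $\sqrt{1-\sigma^2}$, which is at least $1/K$ by hypothesis. Both $\rho$ and the left side increase with $v$. Hence the solution $v$ of (8) has $\rho<1$. We fix this $v$, for which the left side of (11) is $1/K$.

*Step 2: the less influential class.* Let $P$ be the input distribution with $P_\pm=(1\pm\xi)/2$, where $\xi>0$ is small. By [17, Theorem 10.2], there are constant-composition codes of rate $R_2$, with composition tending to $P$, whose error exponent is at least
$$\min_V\big\{D(V\|W|P)+[I(P,V)-R_2]^+\big\}.$$
This is at least $F(\xi)-\rho R_2$, where $F(\xi)=\min_V\{D(V\|W|P)+\rho I(P,V)\}$.

Describe $V$ by its output means $z_+$ and $-z_-$ on inputs $+1$ and $-1$. Put $G(z)=D(\frac{1-z}2\|\epsilon)+\rho\phi(z)$. The objective defining $F$ is convex in $V$, and it equals
$$P_+G(z_+)+P_-G(z_-)-\rho\,\phi(P_+z_+-P_-z_-).$$
We have $G(s)=(\rho+1/K)S_K$, $G'(s)=0$ and $G''(s)=g$, where $g=(1+\rho)/(1-s^2)>\rho$. With $z_\pm=s+e_\pm$, the second-order expansion of the objective in $(\xi,e_+,e_-)$ is
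$$G(s)+\frac g4(e_+^2+e_-^2)-\frac\rho2\Big(\xi s+\frac{e_+-e_-}2\Big)^2.$$
Its Hessian in $(e_+,e_-)$ is positive definite. By the implicit function theorem and convexity, the true minimizer has $e_\pm=O(\xi)$. Minimizing the quadratic gives
$$F(\xi)=G(s)-\frac{\rho(1+\rho)}{1+\rho s^2}\cdot\frac{\xi^2s^2}2+o(\xi^2).$$
Consequently,
$$F(\xi)-\Big(\rho+\frac1K\Big)\big(S_K-\phi(\xi s)\big)=\frac{\xi^2s^2}2\Big(\frac1K-\frac{\rho^2(1-s^2)}{1+\rho s^2}\Big)+o(\xi^2).$$
By (11), this is positive for small $\xi$. Fix such a $\xi$. Take $R_1$ slightly below $\phi(\xi s)$, and let $R_2=S_K-R_1$. The constant-composition code then has exponent greater than $R_2/K$.

*Step 3: the more influential class.* Choose $\lceil e^{NR_1}\rceil$ independent uniform centres. Message $X_1$ selects a centre, and $X_2$ selects a word of the code from Step 2. We store their coordinatewise product.

Write $\bar h(t)=h(\min\{t,1/2\})$. The decoder gives each centre $u$ the score
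$$\min\Big\{\bar h\big(d(y,u)/N\big),\ R_2+\min_c\bar h\big(d(y,c)/N\big)\Big\},$$
where $c$ runs over the stored words with centre $u$. It selects the centre of least score, and then decodes $X_2$.

A wrong centre and each of its words are uniform and independent of $y$. Such a centre has score at most $t$ with probability at most $e^{N(t-\ln2)+o(N)}$.

Suppose that the channel flips a fraction $v_+$ of the positions where the stored word agrees with its centre, and a fraction $v_-$ of the others. Put
$$\bar v=P_+v_++P_-v_-,\qquad\tilde v=P_+v_++P_-(1-v_-).$$
By a union bound over the wrong centres and the polynomially many pairs $(v_+,v_-)$, the exponent of $X_1$ is at least the minimum over $[0,1]^2$ of
$$P_+D(v_+\|\epsilon)+P_-D(v_-\|\epsilon)+\Big[\ln2-R_1-\min\{\bar h(\tilde v),R_2+\bar h(\bar v)\}\Big]^+.\tag{12}$$

By convexity and $\rho<1$, expression (12) is at least
$$D(\bar v\|\epsilon)+\rho\big(\ln2-S_K-\bar h(\bar v)\big),$$
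strictly so unless $v_+=v_-$. This strictly convex function of $\bar v$ has its minimum $S_K/K$ at $\bar v=v$. So (12) exceeds $S_K/K$, except possibly at $v_+=v_-=v$. At that point the divergence terms sum to $S_K/K$, and the bracket is at least $\phi(\xi s)-R_1>0$. By compactness, the minimum of (12) exceeds $S_K/K$.

We can therefore increase $R_1$ slightly, with $R_2$ fixed, and keep this minimum above $(R_1+R_2)/K$. Markov's inequality and the pruning in Lemma 4 turn the average error bounds into bounds for every message. The profile with rates $R_1,R_2$ and exponents $(R_1+R_2)/K$, $R_2/K$ is thus achievable. Lemma 6(a) gives $\underline\Pi_K\ge R_1+R_2>S_K$. ■

## V. Limitations and future work

We have not determined the exact exponents, and the constants in Theorems 1 and 2 are not optimized. Theorem 3 does not quantify its gain, and it does not cover $K=1$. Several other questions remain.

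- Our trees have exponential size. Can the gap in Theorem 2 be reached with efficient encoding and decoding?
- Our codes store the features jointly. How much of the gain remains if a feature must be read from a small part of the codeword?
- Our features have precision that grows with $N$. What is the best redundancy for the short integers used in [1]?

## VI. Conclusion

We studied how far influence-aware protection can go on the binary symmetric channel when repetition is replaced by arbitrary long codes. For uniform data, one recursion describes the achievable exponents up to a universal factor, and nested codes meet this limit. For regression with many features and low noise, these codes reduce the gap to capacity by a factor of order $\ln(1/\epsilon)$ relative to uniform protection. No code improves on this order.
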